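# Bounded solution sets of scalar pseudomonotone vector variational inequalities: an obstruction beyond contractibility

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which spaces occur as nonempty bounded solution sets of weak vector variational inequalities. The mapping is scalar $C$-pseudomonotone and upper semicontinuous with compact convex values. The space is finite dimensional, or it is reflexive and weakly topologized, with a well-positioned constraint set and a compact base of the dual cone. We prove that a solution set which is an absolute neighborhood retract can be deformed into any neighborhood of any of its points, without moving another point through that point. This excludes many contractible spaces, among them the dunce hat, for every ordering cone. The complex of a finite group presentation occurs if and only if it is collapsible. If all scalarized problems have unique solutions, the same criterion holds for all polyhedra of dimension at most two. Without uniqueness it fails, already for three linear monotone operators. A compact manifold of dimension other than four occurs if and only if it is contractible.

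**Keywords** Vector variational inequality · Bounded solution set · Scalar $C$-pseudomonotone · Contractibility · Collapsibility

**Mathematics Subject Classification** 49J40 · 90C29 · 57Q10

## 1 Introduction

Vector variational inequalities (*VVIs*) were introduced by Giannessi [1], and they contain the optimality conditions of convex vector optimization problems (*VOPs*). The solution set of a pseudomonotone scalar variational inequality is convex. That of a (*VVI*) usually is not, and its topology has been studied for a long time. This topology governs how one can pass continuously between solutions, as continuation methods do.

Lee et al. [2] proved path-connectedness for strongly monotone problems. Connectedness was obtained for monotone problems on compact sets by Yen and Lee [3], and for bounded solution sets by Yen and Yao [4] in the affine monotone case and by Hieu [5] in the general monotone case. Zhong et al. [6] gave connectedness results for scalar $C$-pseudomonotone mappings. For this last class, Fan et al. [7], improving on Huang et al. [8], showed that the solution set is nonempty and bounded exactly when every scalarized solution set is. Their argument uses the connectedness of the set of weights. More is known for (*VOPs*). Efficient sets are contractible under suitable convexity assumptions [9,10], and they are simplices for smooth strongly convex problems satisfying a rank condition [11].

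These results raise the question of where the list of properties ends. Is every contractible polyhedron the solution set of some problem, if one may choose the dimension, the ordering cone and the mapping freely? The closest obstruction known to us is combinatorial: the nerve of finitely many open convex sets with convex union is collapsible [12]. We shall see that solution sets of (*VVIs*) need not be collapsible, so a different obstruction is required.

We find one under exactly the hypotheses of [7]. It uses the convexity of the set of weights, and of the set of weights supporting a given solution. For a bounded solution set $Z$ homeomorphic to a polyhedron, it says that

$$Z\setminus\{z\}\ \text{is homotopy equivalent, by inclusion, to a small punctured neighborhood of } z$$

for every $z\in Z$. No smoothness or semialgebraicity is assumed, and the ordering cone may be infinite dimensional. In particular, the dunce hat of Zeeman [13] never occurs.

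We then determine the spaces that occur within three families. For complexes of group presentations, they are the collapsible ones. For polyhedra of dimension at most two and problems with unique scalarized solutions, they are again the collapsible ones. For compact manifolds of dimension other than four, they are the contractible ones. An example with three linear monotone operators shows that the uniqueness assumption in the second statement cannot be removed. We do not obtain a classification of arbitrary polyhedra, or of four-dimensional manifolds.

Section 2 collects notation and auxiliary results. Section 3 proves the deformation theorem. Section 4 contains the classifications and the examples.

## 2 Preliminaries

Let $X$ be a reflexive Banach space, $Y$ a normed space, and $C\subset Y$ a closed convex pointed cone. Fix $e\in \operatorname{int}C$ and put

$$\Delta:=\{\xi\in Y^*:\ \langle\xi,c\rangle\ge0\ \ \forall c\in C,\ \ \langle\xi,e\rangle=1\}.$$

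This is the base $C^{*0}$ of [7]. We give $X$ the weak topology and $Y^*$ the weak* topology, so that $\Delta$ is compact and convex. For $C=\mathbb R^m_+$ and $e=(1,\dots,1)$, it is the standard simplex.

Let $K\subset X$ be nonempty, closed and convex, and let $F:K\to2^{L(X,Y)}$. We consider the problem

$$VVI(K,F)\qquad \text{find }x\in K,\ u\in F(x)\ \text{ with }\ \langle u,y-x\rangle\notin-\operatorname{int}C\quad\forall y\in K,$$

and, for $\xi\in\Delta$, its scalarization

$$VI_\xi(K,F)\qquad \text{find }x\in K,\ u\in F(x)\ \text{ with }\ \langle \xi(u),y-x\rangle\ge0\quad\forall y\in K.$$

Their solution sets are denoted by $Z$ and $S(\xi)$. For $x\in Z$ we write $W(x):=\{\xi\in\Delta: x\in S(\xi)\}$.

The mapping $F$ is *scalar $C$-pseudomonotone* if $\langle\xi(u),y-x\rangle\ge0$ implies $\langle\xi(v),y-x\rangle\ge0$ for all $\xi\in\Delta$ and all $(x,u),(y,v)$ in the graph of $F$. Our standing hypothesis is that of [7].

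**(H)** $F$ is scalar $C$-pseudomonotone and upper semicontinuous with nonempty compact convex values. Either $X$ is finite dimensional, or $\Delta$ is norm compact and $K$ is well-positioned, that is, its barrier cone has nonempty interior.

For instance, (H) holds for $C=\mathbb R^m_+$ and $F=(F_1,\dots,F_m)$ with continuous monotone $F_i:K\to\mathbb R^n$.

**Definition 2.1** A topological space is *realizable* if it is homeomorphic to the nonempty bounded solution set $Z$ of a problem satisfying (H). It is *strictly realizable* if the problem can be chosen so that every $S(\xi)$ is a single point.

Strictly monotone problems, and in particular (*VOPs*) with finitely many strictly convex objectives on $\mathbb R^n$, have at most one solution for each weight.

**Lemma 2.1** *Assume (H), and let $Z$ be nonempty and bounded. Then*
$$G:=\{(\xi,x)\in\Delta\times X: x\in S(\xi)\}$$
*is compact, and its projections are $\Delta$ and $Z$. All the sets $S(\xi)$ and $W(x)$ are convex.*

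*Proof* The formula $Z=\bigcup_{\xi}S(\xi)$ is standard [2,7]. Every $S(\xi)$ is nonempty by Theorems 3.1 and 3.3 of [7]. By Minty's lemma [14, Proposition 1], a point $x\in K$ belongs to $S(\xi)$ if and only if
$$\langle\xi(v),y-x\rangle\ge0\qquad\forall y\in K,\ v\in F(y).$$
The left side is affine in $\xi$ and in $x$ separately, which gives the convexity statements. It is also jointly continuous for $\xi\in\Delta$ and $x$ in a ball. This is clear if $X$ is finite dimensional, and otherwise it holds because the weak* and norm topologies agree on $\Delta$. Thus $G$ is a closed subset of the product of $\Delta$ and a weakly compact ball. □

The next lemma is a well-known form of the approximate selection theorem of Cellina [15].

**Lemma 2.2** *Let $P$ be a compact Hausdorff space and $E$ a convex subset of a Hausdorff locally convex space. Let $T\subset P\times E$ be compact with nonempty convex sections $T(p)$, and let $\Omega\supset T$ be open in $P\times E$. Then there is an open set $\Omega'$ with convex sections such that $T\subset\Omega'\subset\Omega$. It contains the graph of a continuous map $P\to E$.*

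*Proof* By compactness, each $p\in P$ has a closed neighborhood $P_p$, and $T(p)$ has a convex open neighborhood $B_p$ in $E$, such that $T(P_p)\subset B_p$ and $P_p\times B_p\subset\Omega$. Choose finitely many of these pairs $(P_i,B_i)$ with $\bigcup_i P_i=P$. The set
$$\Omega':=\bigcap_i\big[((P\setminus P_i)\times E)\cup(P\times B_i)\big]$$
has the first properties. Next pick $x_p\in T(p)$ for each $p$. The open sets $\{q:(q,x_p)\in\Omega'\}$ cover $P$. Combining the points $x_p$ by a finite partition of unity subordinate to this cover gives the map. □

We shall construct examples from parametric linear systems.

**Lemma 2.3** *Let $D\subset\mathbb R^n$ be compact and convex, and let $A_1,\dots,A_m:\mathbb R^n\to\mathbb R^k$ be affine maps with linear parts $L_i$. Suppose that $A_\xi:=\sum_i\xi_iA_i$ has a zero in $D$ for every $\xi$ in the standard simplex. Put*
$$K:=D\times\mathbb R^k,\qquad F_i(x,\lambda):=(L_i^{T}\lambda,\ \lambda-A_ix).$$
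*Then each $F_i$ is monotone, and $S(\xi)=\{x\in D:A_\xi x=0\}\times\{0\}$.*

*Proof* The quadratic form of the linear part of $F_i$ is $|\lambda|^2$, so $F_i$ is monotone. A point $(x,\lambda)\in K$ lies in $S(\xi)$ if and only if $\lambda=A_\xi x$ and $\langle\lambda,A_\xi y-A_\xi x\rangle\ge0$ for all $y\in D$. Taking for $y$ a zero of $A_\xi$ gives $\lambda=0$. The converse is immediate. □

**Remark 2.1** Let $(a,b,c)=\sum_kt_k\alpha_k(1,\eta_k,|\eta_k|^2)$, where $t_k>0$, $\alpha_k\ge0$ and $\eta_k\in\mathbb R^m$. If
$$b=a\xi,\qquad c=\langle\xi,b\rangle,\tag{2.1}$$
then $\sum_kt_k\alpha_k|\eta_k-\xi|^2=c-2\langle\xi,b\rangle+a|\xi|^2=0$. Hence $\eta_k=\xi$ whenever $\alpha_k>0$.

All polyhedra below are compact and nonempty. A face of a simplicial complex is *free* if it is a proper face of exactly one simplex. Deleting these two simplices is an *elementary collapse*. A polyhedron is *collapsible* if one of its triangulations can be reduced to a vertex by elementary collapses.

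Van de Vel [16] proved that a collapsible polyhedron has a median cubical subdivision. Median cube complexes are the CAT(0) cube complexes [17], and these have the standard embedding described in [18]. Together, these results give the following statement.

**Lemma 2.4** *Every collapsible polyhedron is homeomorphic to a set*
$$P=\big\{x\in[0,1]^n:\ x_h>0\Rightarrow x_g=1\ \text{ if }g\prec h;\quad x_gx_h=0\ \text{ if }\{g,h\}\in\mathcal I\big\},\tag{2.2}$$
*where $\prec$ is a strict partial order on $\{1,\dots,n\}$ and $\mathcal I$ is a set of pairs of distinct indices.*

Cohomology means Čech cohomology with coefficients in $\mathbb Z/2$, and $H_c^*$ denotes cohomology with compact supports. We use the Vietoris–Begle theorem [19]: a continuous surjection between compact Hausdorff spaces with acyclic fibers induces an isomorphism in cohomology.

## 3 Deformation of bounded solution sets

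The first theorem makes no assumption on the local structure of the solution set.

**Theorem 3.1** *Assume (H), and let $Z$ be nonempty and bounded. Let $z\in Z$, let $V$ be a neighborhood of $z$ in $X$, and let $U\subset X$ be an open set containing $Z\setminus\{z\}$. Then there is a homotopy $H_t:Z\to X$, $0\le t\le1$, such that*

*(i) $H_0$ is the inclusion and $H_1(Z)\subset V$;*

*(ii) $H_t(Z\setminus\{z\})\subset U$ for all $t$;*

*(iii) $H_t(x)=x$ for all $t$ and all $x$ in some neighborhood of $z$ in $Z$.*

*Proof* After a translation we may assume $z=0$. We first move the weights toward $W(0)$, stopping just before they reach it. We then use the fact that the solutions belonging to $W(0)$ form a star-shaped set.

*Step 1: a radial deformation of points.* Choose a weakly continuous seminorm $p$ with $\{p\le1\}\subset V$, and set
$$R_t(x):=\Big(1-t+\frac{t}{\max\{1,p(x)\}}\Big)x,$$
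$$U_1:=\{x:p(x)<1\}\cup\{x:R_t(x)\in U\ \ \forall t\in[0,1]\}.$$
The set $U_1$ is open, $R_1(X)\subset V$, and
$$R_t(U\cap U_1)\subset U\qquad\forall t\in[0,1].\tag{3.1}$$
Suppose that $\xi\in W(0)$, $x\in S(\xi)$ and $p(x)\ge1$. Then $R_t(x)$ is a nonzero point of the segment $[0,x]\subset S(\xi)$, so it lies in $U$. Hence $S(\xi)\subset U_1$ for all $\xi\in W(0)$.

*Step 2: a radial deformation of weights.* Since $G$ is compact, the set $\{\xi\in\Delta:S(\xi)\subset U_1\}$ is open in $\Delta$. It contains the compact convex set $W(0)$. Therefore it contains $\Delta\cap\overline N$ for some open convex neighborhood $N$ of $W(0)$ in $Y^*$.

Fix $\xi_0\in W(0)$, and let $\gamma(\xi)$ be the Minkowski functional of $N-\xi_0$ evaluated at $\xi-\xi_0$. Then $\gamma$ is continuous, and there is $c<1$ with $\gamma<c$ on $W(0)$. For $\xi\in\Delta$ we obtain
$$\gamma(\xi)\ge c\ \Rightarrow\ S(\xi)\subset U,\qquad \gamma(\xi)\le1\ \Rightarrow\ S(\xi)\subset U_1.\tag{3.2}$$
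Define $Q_t:\Delta\to\Delta$ by
$$Q_t(\xi):=\xi_0+\Big(1-t+\frac{t}{\max\{1,\gamma(\xi)\}}\Big)(\xi-\xi_0).$$
This homotopy fixes the set $\{\gamma\le1\}$ pointwise and maps $\{\gamma\ge1\}$ into itself. Moreover, $\gamma\circ Q_1\le1$.

*Step 3: selections in both directions.* By (3.2), the open set
$$\Omega:=\{(\xi,x)\in\Delta\times X:\ (\gamma(\xi)<c\ \text{ or }\ x\in U)\ \text{ and }\ (\gamma(\xi)>1\ \text{ or }\ x\in U_1)\}$$
contains $G$. Lemmas 2.1 and 2.2 give an open set $\Omega'$ with $G\subset\Omega'\subset\Omega$ and convex sections $\Omega'(\xi)$, and a continuous map $s:\Delta\to X$ with $s(\xi)\in\Omega'(\xi)$.

Now apply Lemma 2.2 over $Z$, to the convex sections $W(x)$ and the open set
$$\{(x,\xi)\in Z\times\Delta:\ x\in\Omega'(\xi)\ \text{ and }\ (x\ne0\ \text{ or }\ \gamma(\xi)<c)\}.$$
We get a continuous map $w:Z\to\Delta$ with $x\in\Omega'(w(x))$ for all $x\in Z$, and $\gamma(w(0))<c$.

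*Step 4: the homotopy.* Choose a continuous function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,c]$ and to $1$ on $[1,\infty)$. Define
$$H^1_t(x):=x+t\,\chi(\gamma(w(x)))\,\big(s(w(x))-x\big),$$
$$H^2_t(x):=\begin{cases}H^1_1(x),&\gamma(w(x))\le1,\\ s(Q_t(w(x))),&\gamma(w(x))\ge1,\end{cases}\qquad\quad H^3_t(x):=R_t(H^2_1(x)).$$
The two formulas for $H^2$ agree when $\gamma(w(x))=1$. Also $H^2_0=H^1_1$ and $H^3_0=H^2_1$. Let $H$ be the concatenation of the three homotopies. Then (i) holds, and (iii) holds on $\{x\in Z:\gamma(w(x))<c,\ p(x)<1\}$.

To check (ii), let $x\in Z\setminus\{0\}$. By convexity, $H^1_t(x)\in\Omega'(w(x))$. If $\gamma(w(x))<c$, the first two homotopies fix $x$, which lies in $U$. Otherwise they move $x$ within sections $\Omega'(\xi)$ with $\gamma(\xi)\ge c$, and these sections lie in $U$. In both cases,
$$H^2_1(x)\in\Omega'(Q_1(w(x)))\subset U_1.$$
By (3.1), the third homotopy also stays in $U$. □

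**Remark 3.1** Given an open set $O\supset Z$, take $U=O$ and a convex $V\subset O$. Then Theorem 3.1 shows that $Z$ can be contracted in $O$. In particular $Z$ is connected, as in [3–6]. The additional information comes from choosing $U$ with $z\notin U$. Passing between the two sides of a relation, as in Step 3, goes back to Dowker [20].

**Theorem 3.2** *Let $Z$ be a realizable space which is a metrizable absolute neighborhood retract, and let $z\in Z$.*

*(i) For every neighborhood $V$ of $z$ in $Z$ there is a homotopy $h_t:Z\to Z$, stationary near $z$, such that*
$$h_0=\mathrm{id},\qquad h_1(Z)\subset V,\qquad h_t^{-1}(z)=\{z\}\quad\forall t\in[0,1].$$
*In particular, $Z$ is contractible.*

*(ii) If $Z$ is a polyhedron and $V$ is the open star of $z$ in a triangulation having $z$ as a vertex, then the inclusion $V\setminus\{z\}\to Z\setminus\{z\}$ is a homotopy equivalence.*

*Proof* (i) Identify $Z$ with a solution set in $X$. Since $Z$ is compact and $X$ is completely regular, an embedding of $Z$ into the Hilbert cube extends continuously to $X$. It follows that there is a retraction $r:O\to Z$ defined on an open set $O\supset Z$. Apply Theorem 3.1 with the neighborhood $r^{-1}(V)$ and with $U=r^{-1}(Z\setminus\{z\})$, and put $h_t:=r\circ H_t$. Contractibility follows because small neighborhoods in an absolute neighborhood retract can be contracted in the whole space.

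(ii) Let $i$ be the inclusion, and let $k:Z\setminus\{z\}\to V\setminus\{z\}$ be the restriction of $h_1$. By (i), $i\circ k$ is homotopic to the identity. The map $k\circ i$ is the identity on a smaller punctured conical neighborhood of $z$, whose inclusion into $V\setminus\{z\}$ is a homotopy equivalence. Hence $k\circ i$ is also homotopic to the identity. □

## 4 Realizable spaces

We begin with a sufficient condition. The construction is a continuous version of voting by quotas on median spaces, cf. [21].

**Theorem 4.1** *Every collapsible polyhedron is strictly realizable, with $K$ a cube and operators of the form $F_v(x)=x-a_v$.*

*Proof* Let $P$ be as in (2.2). It is a union of closed faces of $K:=[0,1]^n$. Choose $\delta>0$ and $\theta\in(\tfrac12,1-\delta)^n$ such that $\theta_g+\delta\le\theta_h$ whenever $g\prec h$. For each $v\in P\cap\{0,1\}^n$ put $a_v:=(v-\theta)/\delta$.

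For a weight $\xi$, let $q:=\sum_v\xi_vv$. The unique solution $x$ of the scalarized problem is the metric projection of $(q-\theta)/\delta$ onto $K$:
$$x_h=\min\{1,\max\{0,(q_h-\theta_h)/\delta\}\}.$$
If $g\prec h$ and $x_h>0$, then $q_g\ge q_h>\theta_h\ge\theta_g+\delta$, so $x_g=1$. If $\{g,h\}\in\mathcal I$, then $q_g+q_h\le1<\theta_g+\theta_h$, so $x_gx_h=0$. Thus $Z\subset P$.

Conversely, let $x\in P$. Put $q_h:=x_h$ if $x_h\in\{0,1\}$, and $q_h:=\theta_h+\delta x_h$ otherwise. Then $q$ lies in the smallest face of $K$ containing $x$, and this face is contained in $P$. Hence $q=\sum_v\xi_vv$ for some weight $\xi$, and $S(\xi)=\{x\}$. □

Consider a finite group presentation whose relators are nonempty words, not necessarily reduced. Its *complex* has one vertex, one loop for each generator, and one disk attached along each relator. We call the presentation *triangular* if its generators and relators can be listed as $a_1,\dots,a_n$ and $r_1,\dots,r_n$ so that $r_i$ contains exactly one letter $a_i^{\pm1}$ and no letter $a_j^{\pm1}$ with $j>i$.

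**Theorem 4.2** *For the complex $P$ of a finite presentation, the following statements are equivalent.*

*(i) $P$ is realizable;*

*(ii) the presentation is triangular;*

*(iii) $P$ is collapsible.*

*Proof* If (ii) holds, the disks can be collapsed across the loops $a_n,\dots,a_1$ in this order, which gives (iii). Theorem 4.1 shows that (iii) implies (i).

Assume (i), and let $z$ be the vertex of $P$. We describe the inclusion in Theorem 3.2(ii) by a map of graphs. An *occurrence* is a position of a letter in a relator, that is, a side of one of the attached polygons.

A polygon without its corners deformation retracts onto the segments joining its center to the midpoints of its sides. Hence $P\setminus\{z\}$ deformation retracts onto a bipartite graph $\Gamma$. Its vertices are the generators and the relators. Each occurrence $o$ of a generator $a$ in a relator $r$ is an edge between $a$ and $r$.

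A small punctured neighborhood of $z$ deformation retracts onto the link $L$, which we subdivide as follows. There are two vertices $a^-,a^+$ for the two ends of each loop $a$, and one vertex for each corner of each polygon. An occurrence $o$ of $a$ gives two edges $o^-,o^+$, where $o^\pm$ joins $a^\pm$ to the corner at the corresponding end of $o$. The inclusion is represented by the graph map
$$j:L\to\Gamma,\qquad a^\pm\mapsto a,\qquad o^\pm\mapsto o,\qquad \text{corner}\mapsto\text{its relator}.$$
By Theorem 3.2(ii), $j$ is a homotopy equivalence.

Choose a longest list $a_1,\dots,a_k$ of distinct generators for which there are relators $r_1,\dots,r_k$ such that $r_i$ contains exactly one letter $a_i^{\pm1}$ and otherwise only letters $a_j^{\pm1}$ with $j<i$. Call the remaining generators *outer*. By maximality, each relator has either no occurrence or at least two occurrences of outer generators.

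Form a quotient graph $L'$ of $L$ by identifying $o^-$ with $o^+$, together with their corresponding endpoints, for every occurrence $o$ of $a_1,\dots,a_k$. Then $j$ factors through a graph map $j':L'\to\Gamma$. We claim that $j'$ is injective on the edges at each vertex.

This is clear at the vertices lying over generators. Any other vertex of $L'$ arises in one of two ways.

- It consists of all corners of a polygon with no outer side. It then carries one edge for each side of that polygon.
- It consists of the corners between two cyclically consecutive outer sides of a polygon. These two sides are distinct. The vertex carries one edge for each of them and one for each side in between.

The claim follows.

Since $L\to L'$ is onto and $j$ is a homotopy equivalence, $j'$ is injective on components and surjective on their fundamental groups. As in Stallings [22], this forces $j'$ to be injective on vertices. Indeed, two distinct vertices with the same image would lie in one component. By surjectivity on fundamental groups, they could be joined by a reduced edge path whose image is a null-homotopic loop. By the claim, that image would be a nonempty reduced edge path, which is impossible in a graph.

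For an outer generator $a$, however, $a^-$ and $a^+$ are distinct vertices of $L'$ with the same image. So there are no outer generators. Finally, $P$ is contractible by Theorem 3.2(i). Its Euler characteristic is therefore $1$, so it has as many relators as generators. Thus $r_1,\dots,r_k$ are all the relators, and (ii) holds. □

**Example 4.1** The dunce hat $D$ is the complex of $\langle a\mid aa^{-1}a\rangle$. It is contractible [13], but it is not realizable by Theorem 4.2. More generally, no complex of a presentation with at least one generator and no relator of length one is realizable. On the other hand, $D\times[0,1]$ is collapsible [13], and so it is strictly realizable. A factor of a realizable space therefore need not be realizable.

When the scalarized solutions are unique, collapsibility is necessary for every polyhedron of dimension at most two.

**Theorem 4.3** *A polyhedron of dimension at most two is strictly realizable if and only if it is collapsible.*

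*Proof* Sufficiency follows from Theorem 4.1. For necessity, identify the polyhedron with a solution set $Z$ and fix a triangulation. By Lemma 2.1, $S:\Delta\to Z$ is a continuous surjection with convex fibers. By the Vietoris–Begle theorem,
$$S(\Delta')\ \text{ is acyclic for every nonempty compact convex }\Delta'\subset\Delta.\tag{4.1}$$

Collapse triangles across free edges for as long as possible. If no triangle remains, we are left with an acyclic graph, that is, a tree, and $Z$ is collapsible. Suppose instead that the union $B$ of the remaining closed triangles is nonempty. Every edge of $B$ lies in at least two triangles of $B$.

By Zorn's lemma and compactness of the fibers, there is a minimal compact convex set $\Delta'\subset\Delta$ with $S(\Delta')\supset B$. Let $\xi$ be an extreme point of $\Delta'$, and let $V$ be the open star of a vertex $v$, chosen so that $S(\xi)\in V$. The compact set $\Delta'\setminus S^{-1}(V)$ is nonempty, because $B\not\subset V$. Let $\Delta''$ be its closed convex hull. By Milman's converse to the Krein–Milman theorem, $\xi\notin\Delta''$. By minimality, the set
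$$O:=S(\Delta')\setminus S(\Delta'')\subset V$$
meets $B$. Moreover, $O\cap B=B\setminus S(\Delta'')$ is open in $B$.

By (4.1), $H^2_c(O)=H^2(S(\Delta'),S(\Delta''))=0$. If $A$ is closed in $O$, then the restriction $H^2_c(O)\to H^2_c(A)$ is onto, since $\dim O\le2$. A nonempty open subset of the plane has $H_c^2\ne0$. Therefore
$$\text{no closed subset of $O$ is homeomorphic to a nonempty open subset of }\mathbb R^2.\tag{4.2}$$

The set $B\cap V$ is the open cone with apex $v$ over the link $\Lambda$ of $v$ in $B$. Every vertex of the graph $\Lambda$ has degree at least two. The open cone over a cycle of $\Lambda$ is a plane and is closed in $V$. By (4.2), $O$ is disjoint from all these cones.

Being open in $B$, the set $O\cap B$ meets the interior of the triangle over some edge of $\Lambda$. This edge lies on no cycle. Extend it in both directions, without backtracking, until each end first reaches a vertex lying on a cycle. The result is a simple path. The open cone over this path is closed in $V$, and $O$ avoids its apex and its two boundary radii. Its intersection with $O$ is thus a nonempty open subset of a plane, and it is closed in $O$. This contradicts (4.2). □

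The uniqueness assumption in Theorem 4.3 is essential, even for linear operators.

**Theorem 4.4** *There is a noncollapsible two-dimensional polyhedron which is homeomorphic to the solution set of a vector variational inequality with three linear monotone operators on a closed convex subset of $\mathbb R^{18}$. This polyhedron is realizable but not strictly realizable.*

*Proof* Let $\Delta\subset\mathbb R^3$ be the standard triangle, with relative interior $\Delta^\circ$ and relative boundary $\partial\Delta$. Choose a continuous map $\varphi:\Delta\to\Delta$ which fixes the vertices and maps each edge piecewise linearly onto itself, traversing it forward, backward and forward again.

Let $P$ be obtained by attaching a disk to $\partial\Delta$ along $\varphi|_{\partial\Delta}$. Its attaching word is
$$(e_1e_1^{-1}e_1)(e_2e_2^{-1}e_2)(e_3e_3^{-1}e_3).$$
Three sheets meet along each edge of $\partial\Delta$, and $P\setminus\partial\Delta$ is an open disk. No triangulation of $P$ has a free face, so $P$ is not collapsible.

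Let $\iota$ be the involution of $\Delta^\circ$ given by $\iota_i(y):=y_i^{-1}/\sum_jy_j^{-1}$, and put $\alpha(y):=y_1y_2y_3$. Write the points of $\mathbb R^{11}$ as $(z,u,a,b,c)$, with $z,u,b\in\mathbb R^3$. Define
$$\Phi(y):=\begin{cases}\big(\varphi(y),\ (\iota_i(y)\varphi_i(y))_{i=1}^3,\ \alpha(y),\ \alpha(y)\iota(y),\ \alpha(y)|\iota(y)|^2\big),&y\in\Delta^\circ,\\[2pt] (\varphi(y),0,0,0,0),&y\in\partial\Delta.\end{cases}$$
To see that $\Phi$ is continuous, let $y\in\Delta^\circ$ tend to $\bar y\in\partial\Delta$. If $\bar y_i=0$, then $\varphi_i(y)\to0$. If $\bar y_i>0$, then $\iota_i(y)\to0$. In either case $\iota_i(y)\varphi_i(y)\to0$, and also $\alpha(y)\to0$.

On $\Delta^\circ$ we have $a>0$ and $\iota(y)=b/a$. Hence $\Phi$ identifies exactly those boundary points which $\varphi$ identifies, and $\Phi(\Delta)$ is homeomorphic to $P$.

Put $D:=\operatorname{conv}\Phi(\Delta)$ and
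$$A_\xi(z,u,a,b,c):=\big((u_i-\xi_iz_i)_{i=1}^3,\ \ b-a\xi,\ \ c-\langle\xi,b\rangle\big)\in\mathbb R^7.$$
This is linear in the point and affine in $\xi\in\Delta$, so it has the form required in Lemma 2.3.

Let a convex combination $x=\sum_kt_k\Phi(y^k)$, with all $t_k>0$, be a zero of $A_\xi$. By Remark 2.1, $\iota(y^k)=\xi$ whenever $y^k\in\Delta^\circ$. These terms are themselves zeros of $A_\xi$. The first three equations then give $\xi_i\varphi_i(y^k)=0$ for all $i$ and all $y^k\in\partial\Delta$. Hence the zero set of $A_\xi$ in $D$ is contained in, and clearly equal to,
$$\begin{cases}\{\Phi(\iota(\xi))\},&\xi\in\Delta^\circ,\\ \{(z,0,0,0,0):\ z\in\Delta,\ \xi_iz_i=0\ \ \forall i\},&\xi\in\partial\Delta.\end{cases}$$
These sets are nonempty and their union is $\Phi(\Delta)$. Lemma 2.3 gives three linear monotone operators on $D\times\mathbb R^7$ with solution set $\Phi(\Delta)\times\{0\}$. The last assertion follows from Theorem 4.3. □

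**Remark 4.1** The polyhedron in Theorem 4.4 and the dunce hat both arise by attaching a disk to a circle that is covered three times. In the first, each fold runs along an arc, which can be a convex set $S(\xi)$. In the second, a single fold runs around the whole circle.

We turn to manifolds. Here the work of Ancel and Guilbault [23,24] supplies the necessary geometric information.

**Theorem 4.5** *A compact topological manifold $M$, possibly with boundary, of dimension $n\ne4$ is realizable if and only if it is contractible. In that case it is realizable with finitely many affine monotone operators in finite dimensions.*

*Proof* Necessity follows from Theorem 3.2(i). Let $M$ be contractible. If $n\le3$, then $M$ is a ball, by the Poincaré conjecture [25] when $n=3$. We take $F=0$ on a Euclidean ball.

Let $n\ge5$. By [23], $M$ is homeomorphic to the mapping cylinder of a continuous map $f:\partial M\to[0,1]$. Embed $\partial M$ in the standard simplex of some $\mathbb R^N$, and let $\Delta$ be the standard simplex of $\mathbb R^N\times\mathbb R^N$. Put
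$$\eta(y):=\big((1-f(y))y,\ f(y)y\big)\in\Delta,$$
and let $\tau(\xi)$ be the sum of the last $N$ coordinates of $\xi$. Then $\eta$ is injective and $\tau\circ\eta=f$. The mapping cylinder is homeomorphic to
$$M':=\{(t,0,0,0):t\in[0,1]\}\ \cup\ \big\{\big(f(y),\,s,\,s\eta(y),\,s|\eta(y)|^2\big):y\in\partial M,\ s\in[0,1]\big\}.$$

On $D:=\operatorname{conv}M'$ consider
$$A_\xi(t,a,b,c):=\big(t-\tau(\xi),\ \ b-a\xi,\ \ c-\langle\xi,b\rangle\big).$$
Every zero of $A_\xi$ in $D$ has the form $(\tau(\xi),a,a\xi,a|\xi|^2)$ with $0\le a\le1$. By Remark 2.1, $a>0$ is possible only if $\xi\in\eta(\partial M)$. So all these zeros lie in $M'$.

Conversely, $(\tau(\xi),0,0,0)$ is a zero of $A_\xi$ for every $\xi$, and every point of $M'$ is a zero of some $A_\xi$. Lemma 2.3 completes the proof. □

The last example shows that in dimension four a solution set can be a manifold other than the ball, even when the operators are constant.

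**Example 4.2** Let $M$ be Mazur's compact contractible $4$-manifold, whose boundary is not simply connected [26]. By [24], it contains a topological disk $E$ with $M\setminus E\cong\partial M\times[0,\infty)$. Hence $M/E$ is the cone over $\partial M$, which is collapsible.

Let $P\cong M/E$ and the points $a_v$ be as in the proof of Theorem 4.1, and let $\pi:M\to P$ be the quotient map. Extend a homeomorphism of $E$ onto a round disk to a continuous map $g:M\to\mathbb R^2$. Then $\Psi:=(\pi,|\pi|^2,g)$ embeds $M$, and it maps every fiber of $\pi$ onto a convex set. Take
$$K:=\operatorname{conv}\Psi(M),\qquad F_v:=(-2a_v,\,1,\,0).$$

The scalarized problem minimizes over $K$ a linear function whose value at $\Psi(x)$ is $|\pi(x)-a_\xi|^2-|a_\xi|^2$, where $a_\xi:=\sum_v\xi_va_v$. By the proof of Theorem 4.1, $a_\xi$ has a unique nearest point in $P$, and every point of $P$ arises in this way. Thus the sets $S(\xi)$ are exactly the images under $\Psi$ of the fibers of $\pi$, and $Z=\Psi(M)$.

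**Remark 4.2** We do not know whether the necessary conditions of Theorem 3.2 are sufficient for an arbitrary polyhedron. By Theorem 4.4, they are not sufficient for strict realizability. We also do not know whether every compact contractible $4$-manifold is realizable.
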